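\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Retrofit Control Under Recurring Faults:\\
Mode-Counting Laws for the Dimension of\\
Periodic Controllers With One Local Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The low-dimensional retrofit controller of Ishizaki, Koike, and Imura
handles one local fault and then stops measuring. This paper asks how large
a retrofit controller must be if it is to stay in service. We consider
linear periodic controllers of arbitrary period that read one local sensor
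and the preexisting control signal, in a stable nondegenerate network of
order $n$. The answer depends on a modal density formed from the zeros of the
fault-to-sensor spectrum, which we assume to stay uniformly away from the
unit circle. First, we determine up to $o(n)$ the least dimension that
reproduces a prescribed periodic control action, as the tolerance tends to
zero subexponentially in $n$. Second, under uniform decay and conditioning
bounds, we estimate from both sides the least dimension that attains a
prescribed $l_2$-gain. If the density is unimodal, the estimates agree to
leading order, up to an arbitrarily small change of the gain. The dimension
is then the number of modes in the densest frequency band whose width is the
required rate of control moves. For the aggregate deviation of a leaky
consensus network, we obtain the trade-off in closed form.
\end{abstract}

\section{Introduction}

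\IEEEPARstart{A}{ controller} added to a working network should not have to
be redesigned whenever the existing controllers are retuned. Retrofit control
expresses this by requiring stability with \emph{every} preexisting
controller that stabilizes the network. In \cite{ikm}, this requirement is
met by a controller much smaller than the network. Its compensator is a
reduced model that is exact for $\tau$ steps after a fault, and its sensor is
disconnected when those steps have elapsed. Simulations there indicate a
trade-off between dimension and performance.

Faults, however, recur. This leads to the question of the present paper: how
much of the saving in dimension survives if the controller has to listen
again and again? With one sensor, a nonzero time-invariant retrofit controller
needs the full network order $n$. We show that periodic controllers can be
smaller, and we compute by how much.

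The central object is a function $\mu(\theta)$ of frequency with mean value
$n$, which we call the \emph{modal density}. It is the group delay of the
all-pass filter whose poles are those of the Kalman predictor for the local
sensor. Let $\mathcal N(\rho)$ be the largest mass that $\mu\,d\theta/2\pi$
gives to a fraction $\rho$ of all frequencies. For stable nondegenerate
networks whose predictor poles have a uniform stability margin, we prove the
following.
\begin{itemize}
\item The dimension needed to approximate a prescribed periodic action is
asymptotically an explicit integral of ranks over the level sets of $\mu$
(Theorem~\ref{thm:action}).
\item Let $\rho(\gamma)$ be the least rate of independent control moves with
which the $l_2$-gain $\gamma$ can be attained using unlimited memory. If
$\mu$ is unimodal and the preexisting loop satisfies uniform bounds, the
least dimension is $\mathcal N(\rho(\gamma))$ to leading order, up to an
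arbitrarily small change of $\gamma$ (Theorem~\ref{thm:gain}). Without
unimodality we obtain upper and lower bounds that may differ.
\end{itemize}
The lower bounds apply to controllers of every period. As a demonstration, we
solve the problem for leaky consensus networks. In the example of
Section~\ref{sec:ex}, a gain that requires one move every ten steps costs
about $0.39n$ states, whereas a simple count of memory gives only the bound
$0.1n$.

We next describe the closest earlier work. The controllers of \cite{local}
stay in service and have local dimension, because they also measure the
interconnection signals. All time-invariant retrofit controllers are
characterized in \cite[Theorem~1]{modular}, and our preparatory
Proposition~\ref{prop:rect} adapts that argument to periodic controllers. It
makes a retrofit controller a residual generator in the sense of fault
detection \cite{chow}. Least-order time-invariant residual generators come
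from minimal polynomial bases \cite{frisk}, which gives the value $n$ quoted
above. Periodic ones are designed in \cite{varga}. To our knowledge, this
literature does not determine the dimension needed for a given accuracy or
closed-loop gain.

Several tools are borrowed. Lemma~\ref{lem:span} uses the minimal-span bases
of trellis theory \cite{trellis}, and Lemma~\ref{lem:delay} rests on the
classical identity between time delay and the derivative of phase
\cite{smith}. Our design extends the idea of recursive decimators with
denominators in $z^M$ \cite{martinez}, and places poles by balayage and
discretization \cite{saff}. The performance analysis uses a localization
formula from the theory of Schr\"odinger operators \cite{cfks} and a
subharmonicity argument in the manner of Herman \cite{herman}.

Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:main}
contains the bounds and the design. Section~\ref{sec:ex} treats consensus
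networks, and Section~\ref{sec:end} concludes.

\textit{Notation:}
Transfer functions are written in the unit delay $\zeta=z^{-1}$, and the
frequency $\theta$ corresponds to $\zeta=e^{-j\theta}$. Operators act on
$l_2(\mathbb Z)$, with induced norm $\|\cdot\|$. Systems are real, but proofs
use complex signals. Singular values are denoted by
$\sigma_1\ge\sigma_2\ge\cdots$. For a set $F$ of frequencies, $|F|$ is its
length divided by $2\pi$, and $\Pi_F$ is the orthogonal projection onto the
signals with spectrum in $F$. A \emph{section} of an operator is its
compression to a time interval. The section of a product of causal operators
is the product of their sections.

An $N$-periodic operator $X$ acts on the Fourier components at
$\theta+2\pi i/N$, $0\le i<N$, through its \emph{alias matrix}
$\mathbf X(\theta)$, which is unitarily equivalent to the lifted transfer
matrix \cite{periodic}. We put
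\[
\rk_\delta X:=\frac1{2\pi}\int_0^{2\pi/N}
\#\{i:\sigma_i(\mathbf X(\theta))>\delta\}\,d\theta ,
\]
which does not depend on the choice of the period. The \emph{rate}
$\rk X:=\rk_0X$ is the number of independent outputs per time step. We have
$\rk\Pi_F=|F|$, and Weyl's inequality gives
\begin{equation}\label{weyl}
\rk_{\delta+\epsilon}(X+Y)\le\rk_\delta X+\rk_\epsilon Y .
\end{equation}
If $X$ is a stable finite-dimensional causal system, $N\rk X$ is the normal
rank of its lifted transfer matrix. The constant term of that matrix is the
section on one period, which is block triangular. Hence the sections $X_l$
on the windows $[lM,(l+1)M)$ satisfy
\begin{equation}\label{blocks}
\text{average over $l$ of }\rank X_l\ \le\ M\rk X .
\end{equation}

\section{Problem Formulation}\label{sec:form}

\subsection{Motivating Example: Reopening the Observation Window}

The controller of \cite{ikm} has the form
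$\hat v=\hat K_\sigma(\hat y-\hat Gv)$. Here $\hat y$ is the local
measurement, $v$ is the preexisting control signal, and $\hat G$ is a reduced
model of the map $G_{\rm loc}$ from the plant input to $\hat y$. The local
controller $\hat K_\sigma$ reads its input only while a switching signal
$\sigma_t$ equals one, namely for $0\le t<\tau$.

The obvious way to serve later faults is to make $\sigma_t$ periodic. Then
$v$ excites $\hat v$ through $\hat K_\sigma(G_{\rm loc}-\hat G)$. If $\hat y$
is scalar, as in the experiments of \cite{ikm}, this operator is nonzero
whenever $\hat K_\sigma\ne0$ and $\hat G\ne G_{\rm loc}$. By
Proposition~\ref{prop:rect} below, the loop is then unstable for some
preexisting controller that stabilizes the network. A different structure is
therefore needed.

\subsection{Network Description and Modal Density}

Consider the $n$-dimensional network
\[
\Sigma:\quad
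\begin{aligned}
x_{t+1}&=Ax_t+Bu_t+Ew_t,& u_t&=v_t+e_{\mathcal J}\hat v_t,\\
y_t&=Cx_t,& \hat y_t&=\hat Cx_t\in\mathbb R .
\end{aligned}
\]
The matrix $e_{\mathcal J}$ consists of the columns of $I$ indexed by the
retrofit ports $\mathcal J$. A preexisting controller $K$ produces $v$ from
$y$. The signal $w$ represents local state deflections occurring at arbitrary
times. Put $G:=\zeta C(I-\zeta A)^{-1}B$ and
\[
a:=\det(I-\zeta A),\quad
[\,b\ \ f\,]:=\zeta\hat C\adj(I-\zeta A)[\,B\ \ E\,].
\]
The following stability and nondegeneracy conditions are in force throughout.

\begin{assumption}\label{as:net}
The matrix $A$ is Schur stable, $(A,B)$ is controllable, and $(\hat C,A)$ is
observable. The matrix $Ge_{\mathcal J}$ has full column normal rank, and $f$
does not vanish on the unit circle.
\end{assumption}

By the Fej\'er--Riesz theorem, $ff^*=|d|^2$ on the unit circle for a real
polynomial
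\[
d(\zeta)=d_0\textstyle\prod_{i=1}^n(1-\lambda_i\zeta),\qquad|\lambda_i|<1,
\]
where some $\lambda_i$ are zero. The row $U:=f/d$ is stable, and $UU^*=1$.
The scalar signal $\hat w:=Uw$ is the innovation of the local sensor, and it
satisfies
\begin{equation}\label{parity}
a\hat y-bu=d\hat w .
\end{equation}
We call the $\lambda_i$ \emph{modes}. Note that they are zeros of the
fault-to-sensor spectrum and not eigenvalues of $A$. The modal density and
its level sets are
\[
\mu(\theta):=\sum_{i=1}^n\frac{1-|\lambda_i|^2}{|e^{j\theta}-\lambda_i|^2},
\qquad\Omega_\alpha:=\{\theta:\mu(\theta)>\alpha\}.
\]
Each mode contributes unit mass to $\mu\,d\theta/2\pi$. For $0\le\rho\le1$,
define
\begin{align*}
\mathcal N(\rho)&:=\max_{|F|=\rho}\int_F\mu\,\frac{d\theta}{2\pi}
=\int_0^\infty\min\{\rho,|\Omega_\alpha|\}\,d\alpha,\\
\underline{\mathcal N}(\rho)&:=\int_0^\infty\min\{\rho,\omega_\alpha\}\,d\alpha,
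\end{align*}
where $\omega_\alpha$ is the measure of the longest arc in $\Omega_\alpha$.
We call $\mu$ \emph{unimodal} if every nonempty $\Omega_\alpha$ is an arc,
possibly the whole circle. In that case $\underline{\mathcal N}=\mathcal N$.

We fix $\bar\lambda\in(0,1)$ and consider only networks with
\begin{equation}\label{margin}
|\lambda_i|\le\bar\lambda,\qquad i=1,\ldots,n .
\end{equation}
Then $\max\mu=O(n)$. Unless stated otherwise, the constants in $O(\cdot)$
depend only on $\bar\lambda$.

\subsection{Minimal Dimension Problem}

Let $\pi$ be a causal linear state-space system with periodic coefficients,
inputs $(\hat y,v)$, and output $\hat v$. Following Specification~(i) of
\cite{ikm}, we call $\pi$ a \emph{retrofit controller} if the loop of
$\Sigma$, $K$, and $\pi$ is internally stable for every finite-dimensional
linear time-invariant $K$ that internally stabilizes $\Sigma$. No bound is
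placed on the period or the coefficients of $\pi$.

An \emph{action} is the input-output map $V$ of a stable, causal,
finite-dimensional periodic system with one input and $|\mathcal J|$ outputs.
We shall see that every retrofit controller produces $\hat v=V\hat w$ for an
action $V$ that does not depend on $K$. Fix an evaluation output $z_t$, linear
in $x_t$, and the stabilizing $K$ that is actually installed. Let $Z_0$ and
$Z_1$ be the transfer matrices from $w$ and $\hat v$ to $z$ in the loop of
$\Sigma$ and $K$. The $l_2$-gain from $w$ to $z$ is then
\[
\Gamma(V):=\|Z_0+Z_1VU\| .
\]

\begin{problem}
Determine the following quantities for large $n$:
\begin{itemize}
\item[(i)] the least dimension $r_\epsilon(V)$ of a retrofit controller whose
action is within $\epsilon$ in norm of a given action $V$;
\item[(ii)] the least dimension $r(\gamma)$ of a retrofit controller whose
action satisfies $\Gamma(V)\le\gamma$.
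\end{itemize}
\end{problem}

In (ii), the controller may be tuned to the installed $K$, but it must
preserve stability with all the others.

\section{Dimension of Retrofit Controllers}\label{sec:main}

\subsection{Structure of Periodic Retrofit Controllers}

We begin by showing that a retrofit controller can use its inputs only
through the left-hand side of (\ref{parity}).

\begin{proposition}\label{prop:rect}
Every retrofit controller can be rewritten as a periodic system of the same
dimension, with inputs $(\hat y,u)$ and input-output map
\begin{equation}\label{form}
\hat v=Vd^{-1}(a\hat y-bu)
\end{equation}
for some action $V$. Conversely, for any action $V$, every stable periodic
realization of (\ref{form}) is a retrofit controller.
\end{proposition}

\begin{IEEEproof}
Since $K=0$ is admissible, the loop of $\Sigma$ and $\pi$ is stable. Let $R$
be its map from $v$ to $\hat v$ when $w=0$. Then $y=(G+\Delta)v$ with
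$\Delta:=Ge_{\mathcal J}R$.

Suppose that $R\ne0$. By Assumption~\ref{as:net}, some entry $\Delta_{il}$ is
nonzero. Let $N$ be the period, and choose $k\ge0$ such that the least lag
occurring in $\zeta^k\Delta_{il}$ is a positive multiple $mN$ of $N$. For every
$\kappa>0$, the controller
\[
K:\ v=\kappa\zeta^ke_le_i^{\sf T}(y-Gv),
\]
implemented with a copy of $\Sigma$, stabilizes $\Sigma$. With $\pi$ present,
$(1-\kappa\zeta^k\Delta_{il})^{-1}$ is a closed-loop map.

In the variable $\chi=\zeta^N$, the lifted transfer matrix of
$\zeta^k\Delta_{il}$ is $\chi^m\Delta_0(\chi)$. Here $\Delta_0$ is analytic in
the unit disc, and $\Delta_0(0)$ is triangular with a nonzero diagonal entry.
Substitute $\chi=\kappa^{-1/m}\chi'$ and let $\kappa\to\infty$. Then
$\det(I-\kappa\chi^m\Delta_0(\chi))$ converges locally uniformly to the
nonconstant polynomial $\det(I-\chi'^m\Delta_0(0))$. By Hurwitz's theorem it
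has a zero with $|\chi|<1$ for large $\kappa$, contradicting stability. Thus
$R=0$.

In particular, $\pi$ has no feedthrough from $v$. Substituting
$v=u-e_{\mathcal J}\hat v$ in its state equation gives a system
$\hat v=\pi_y\hat y+\pi_uu$ of the same dimension. Because $R=0$, its output
vanishes when $\hat y=(b/a)u$, so $\pi_u=-\pi_yb/a$. Consequently $\pi_y$ is
the closed-loop map from noise added to $\hat y$ to the signal $\hat v$, and
it is stable. This gives (\ref{form}) with $V=\pi_yd/a$.

Conversely, take a stable realization of (\ref{form}) and put
$u=v+e_{\mathcal J}\hat v$, which is well posed since $b(0)=0$. For $w=0$,
the signal $\hat v$ depends only on the initial states of $\Sigma$ and $\pi$,
and it decays exponentially. So does the state of the stable loop of $\Sigma$
and $K$ that it drives, and hence so does the state of $\pi$.
\end{IEEEproof}

\subsection{Lower Bound Via Group Delay}

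For a finitely supported sequence $p\ne0$, let $\ell(p)$ be the difference
between the last and the first times in its support. The next lemma says that
each relation of the form (\ref{parity}) occupies a state variable for as long
as it is being evaluated.

\begin{lemma}\label{lem:span}
Let a retrofit controller have dimension $r$ and action $V$, and let $T\ge1$.
There are linearly independent finitely supported sequences $p_1,\ldots,p_k$
with
\begin{equation}\label{span}
\textstyle\sum_{i=1}^k(\ell(p_i)+n)\le rT,
\end{equation}
and a subspace $\mathcal Y$ of codimension at most $r$ in the space of output
sequences supported in $[0,T)$, such that
$V^*\mathcal Y\subseteq{\rm span}\{d^*p_1,\ldots,d^*p_k\}$.
\end{lemma}

\begin{IEEEproof}
Use the realization in Proposition~\ref{prop:rect}, with state $\xi$. For
$\eta$ supported in $[0,T)$, the sum $\sum_t\eta_t^{\sf T}\hat v_t$ is linear
in $\xi_0$ and in the inputs on $[0,T)$. Let $\mathcal Y$ consist of those
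$\eta$ for which the coefficient of $\xi_0$ vanishes, and let $\mathcal C$ be
the space of the resulting functionals of the inputs. Denote by
$\mathcal C_{<t}$ and $\mathcal C_{\ge t}$ the subspaces supported before $t$
and from $t$ on.

Let $\eta\in\mathcal Y$, and impose the $r$ linear conditions that
$\sum_{t'\ge t}\eta_{t'}^{\sf T}\hat v_{t'}$ not depend on $\xi_t$. Then the
parts of $\eta$ before $t$ and from $t$ on both belong to $\mathcal Y$, and
they give elements of $\mathcal C_{<t}$ and $\mathcal C_{\ge t}$. Hence
$\mathcal C_{<t}+\mathcal C_{\ge t}$ has codimension at most $r$ in
$\mathcal C$.

Any two chains of subspaces have a common adapted basis. Choose one for the
chains $(\mathcal C_{<t})$ and $(\mathcal C_{\ge t})$. For each $t$, at most
$r$ of its elements involve both a time before $t$ and a time from $t$ on.
Summing over $t$, we see that the lengths $\ell_i$ of the basis elements
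satisfy $\sum_i\ell_i\le rT$.

Write the $i$th basis element as $(\phi\hat y+\psi u)_{t_i}$, where $\phi$ and
$\psi$ are polynomials in $\zeta$ whose largest degree is $\ell_i$. By
(\ref{form}), $\phi b+\psi a=0$. Minimality of $(A,B,\hat C)$ implies that the
row $[\,a\ \ {-b}\,]$ has coprime entries and degree exactly $n$. Therefore
$[\,\phi\ \ \psi\,]=p\,[\,a\ \ {-b}\,]$ for a polynomial $p$ of degree
$\ell_i-n$. The basis element is thus the inner product of
$a\hat y-bu=d\hat w$ with a sequence $p_i$ such that
$\ell(p_i)\le\ell_i-n$. These sequences have the stated properties.
\end{IEEEproof}

The following inequality converts time spans into a count of modes. In it,
$\mu$ acts as a Fourier multiplier.

\begin{lemma}\label{lem:delay}
Let $p_1,\ldots,p_k$ be linearly independent and finitely supported, and let
$P$ be the orthogonal projection onto ${\rm span}\{d^*p_i\}$. Then
\[
\tr(P\mu)\le\textstyle\sum_{i=1}^k(\ell(p_i)+n).
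\]
\end{lemma}

\begin{IEEEproof}
Let $[s_i,t_i]$ be the smallest interval supporting $p_i$, and let $P'$ project
onto ${\rm span}\{\zeta^{-n}dp_i\}$. Both $d^*p_i$ and $\zeta^{-n}dp_i$ are
supported in $[s_i-n,t_i]$. Let $X$ denote multiplication by time. The
Gram--Schmidt process in order of increasing $t_i$ gives
$\tr(PX)\le\sum_it_i$. In order of decreasing $s_i$, it gives
$\tr(P'X)\ge\sum_i(s_i-n)$.

The all-pass filter
\[
\mathcal B:=\frac{\zeta^nd^*}{d}
=\prod_{i=1}^n\frac{\zeta-\overline{\lambda_i}}{1-\lambda_i\zeta}
\]
maps ${\rm im}\,P'$ unitarily onto ${\rm im}\,P$. On generating functions,
$X$ is $\zeta\,\partial/\partial\zeta$, and
$\zeta\mathcal B'/\mathcal B=\mu$ on the unit circle. Hence, for
$p\in{\rm im}\,P'$,
\[
\langle X\mathcal Bp,\mathcal Bp\rangle
=\langle Xp,p\rangle+\langle\mu\mathcal Bp,\mathcal Bp\rangle .
\]
Summing over an orthonormal basis yields $\tr(P\mu)=\tr(PX)-\tr(P'X)$.
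\end{IEEEproof}

To exploit Lemma~\ref{lem:delay}, we multiply the $p_i$ by a short filter that
pushes their span toward the frequencies where $\mu$ is large.

\begin{proposition}\label{prop:low}
Let a retrofit controller have dimension $r$ and action $V\ne0$. Then
\begin{equation}\label{crude}
r\ge n\rk V,
\end{equation}
and, for $0<\delta\le1/2$,
\begin{equation}\label{low}
r\ge\int_0^\infty\!\!\rk_{\delta\|V\|}(V\Pi_{\Omega_\alpha})\,d\alpha
-O\bigl(\sqrt{n\log(n/\delta)}\bigr).
\end{equation}
\end{proposition}

\begin{IEEEproof}
Scale $V$ so that $\|V\|=1$. Apply Lemma~\ref{lem:span} with $T$ a multiple of
the period, and let $\mathcal S$ be the complex span of the $d^*p_i$. Let
$m_T(F)$ count the eigenvalues above $\delta^2$ of the section of $V\Pi_FV^*$
on $[0,T)$. By the block Szeg\H{o} theorem \cite{tilli}, the eigenvalues of
Hermitian block Toeplitz sections are asymptotically distributed as those of
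their bounded symbol. Thus
\begin{equation}\label{szego}
\liminf_{T\to\infty}m_T(F)/T\ge\rk_\delta(V\Pi_F).
\end{equation}
Intersect the corresponding spectral subspace with $\mathcal Y$, and apply
$V^*$, which is injective there. We obtain $\mathcal S_F\subseteq\mathcal S$
with
\[
\dim\mathcal S_F\ge m_T(F)-r,\qquad
\|\Pi_Fp\|\ge\delta\|p\|\quad(p\in\mathcal S_F).
\]
By (\ref{span}), $\dim\mathcal S=k\le rT/n$. Taking for $F$ the whole circle
and letting $T\to\infty$ and then $\delta\to0$ proves (\ref{crude}).

Put $\Lambda:=\log(n/\delta)$, $h:=\sqrt{n\Lambda}$, and $\beta:=h/n$. The
integral in (\ref{low}) is at most $\int|\Omega_\alpha|d\alpha=n$. We may
therefore assume that $n\ge5$ and $r\le n$, so that $k\le T$. The function
\[
\psi(\zeta):=\sum_{i=1}^n\frac{1+\lambda_i\zeta}{1-\lambda_i\zeta}
\]
has real part $\mu$ on the unit circle and is $O(n)$ for
$|\zeta|\le\bar\lambda^{-1/2}$. By Cauchy's estimates, a Taylor polynomial $g$
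of degree $O(h)$ approximates $e^{\beta\psi}$ within $1/2$ on the unit circle.
Thus $\frac12e^{\beta\mu}\le|g|\le2e^{\beta\mu}$.

Let $p\in\mathcal S_{\Omega_{\alpha+h}}$. Since $\delta e^{\beta h}=n$,
\[
\|(I-\Pi_{\Omega_\alpha})gp\|\le2e^{\beta\alpha}\|p\|,\qquad
\|gp\|\ge\tfrac n2e^{\beta\alpha}\|p\| .
\]
The projection $P$ onto $g\mathcal S$ therefore satisfies
\[
\tr(P\Pi_{\Omega_\alpha})\ge(1-16/n^2)\bigl(m_T(\Omega_{\alpha+h})-r\bigr).
\]
On the other hand, Lemma~\ref{lem:delay} for the sequences $gp_i$ gives
\[
\int_0^\infty\!\tr(P\Pi_{\Omega_\alpha})\,d\alpha=\tr(P\mu)\le(r+\deg g)T .
\]
Divide by $T$, and use (\ref{szego}) and Fatou's lemma to get
\[
(1-16/n^2)\int_h^\infty\rk_\delta(V\Pi_{\Omega_\alpha})\,d\alpha\le r+O(h).
\]
The range $0<\alpha<h$ contributes at most $h$, and removing the prefactor
costs at most $16/n$. This proves (\ref{low}).
\end{IEEEproof}

For each $r\le n$, equality in (\ref{crude}) is possible: $r$ accumulators can
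deliver $a\hat y-bu$ at $r$ out of every $n$ steps. However, they deliver
samples of $d\hat w$, and $|d|$ may vary over the circle by a factor
exponential in $n$. The larger bound (\ref{low}) accounts for undoing this
distortion.

\subsection{Controller Design Via Aliased Poles}

For an action $V$, define
\begin{equation}\label{defD}
\mathcal D(V):=\int_0^\infty\rk(V\Pi_{\Omega_\alpha})\,d\alpha
\ \le\ \mathcal N(\rk V).
\end{equation}
We replace $1/d$ in (\ref{form}) by an approximation that still has about $n$
poles. These poles come in groups that alias onto one another, so that many
states become unobservable through $V$. The factor $a\hat y-bu$ is left
untouched, and the retrofit property is therefore exact.

\begin{proposition}\label{prop:up}
Let the action $V$ have a stable $M$-periodic realization of dimension $r_0$,
and let $0<\epsilon\le1/2$. There are a stable scalar transfer function $H$
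with $\|H-1\|\le\epsilon$ and an $M$-periodic retrofit controller with action
$VH$ whose dimension is at most
\[
\mathcal D(V)+r_0+O\bigl(\sqrt{n\log(n/\epsilon)}\bigr).
\]
Here and in the proof, constants depend only on $\bar\lambda$ and $M$.
\end{proposition}

\begin{IEEEproof}
Put $\Lambda:=\log(n/\epsilon)$ and $\kappa:=\sqrt{\Lambda/n}$. If
$\kappa>(1-\bar\lambda)/2$, then $n=O(\sqrt{n\Lambda})$, and it suffices to
realize (\ref{form}) with $n+r_0$ states. Otherwise let $s:=1-\kappa$, and let
$\mu_s$ be the modal density formed from the points $\lambda_i/s$. It is even,
and $|\mu_s-\mu|=O(n\kappa)$. Poisson's formula on the disc of radius $s$
gives, for $|\zeta|\le s^{-1/2}$,
\begin{equation}\label{bal}
\log\frac{d(\zeta)}{d_0}
=\frac1{2\pi}\int_0^{2\pi}\log(1-se^{j\theta}\zeta)\,\mu_s(\theta)\,d\theta .
\end{equation}

\emph{Pole placement.}
For $0<\theta<\pi/M$, write $\theta_i:=\theta+2\pi i/M$. The points
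$\pm\theta_i$ cover the circle once, apart from a finite set. For nonempty
$F\subseteq\{0,\ldots,M-1\}$, let $\nu_F(\theta)$ be the length of the set of
levels $\alpha>0$ for which $\{i:\mu_s(\theta_i)>\alpha\}=F$. Then
$\mu_s(\theta_i)=\sum_{F\ni i}\nu_F(\theta)$.

Let $k_F$ be the generic rank of the columns of $\mathbf V(\theta)$ indexed by
$F$. Since $V$ is real, the left-hand side of
\begin{equation}\label{count}
\sum_F\frac{k_F}{\pi}\int_0^{\pi/M}\nu_F\,d\theta\le\mathcal D(V)+O(n\kappa)
\end{equation}
is the integral in (\ref{defD}) with $\mu_s$ in place of $\mu$. The inequality
holds because this replacement shifts the levels by $O(n\kappa)$.

Let $\Theta_F$ be the set of points at which $\frac1{2\pi}\int_0^\theta\nu_F$
first reaches $1,2,\ldots$. Perturb these points slightly, so that all of them
are distinct, lie in $(0,\pi/M)$, and make $s^Me^{jM\theta}$ different from
every characteristic multiplier of $V$. The counting function of $\Theta_F$
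then differs from $\frac1{2\pi}\int_0^\theta\nu_F$ by at most two. Define
\[
q(\zeta):=\prod_F\prod_{\theta\in\Theta_F}\prod_{i\in F}
(1-se^{j\theta_i}\zeta)(1-se^{-j\theta_i}\zeta).
\]
This real polynomial has simple roots, and $n-O(1)\le\deg q\le n$.

\emph{Correction.}
For $|\zeta|\le s^{-1/2}$, the supremum and the total variation of
$\theta\mapsto\log(1-se^{j\theta}\zeta)$ are $O(\log(2/\kappa))=O(\Lambda)$.
Integration by parts in (\ref{bal}) shows that
$\mathcal E:=\log(d/(d_0q))$ is $O(\Lambda)$ on that disc. Let $g$ be the
Taylor polynomial of $e^{-\mathcal E}$ of order $m$, and put
$H:=e^{\mathcal E}g=dg/(d_0q)$. Cauchy's estimates give
\[
\|H-1\|\le e^{O(\Lambda)}s^{m/2}/(1-\sqrt s),
\]
which is at most $\epsilon$ for some $m=O(\Lambda/\kappa)=O(\sqrt{n\Lambda})$.

\emph{Dimension.}
We have to realize
\begin{equation}\label{design}
\hat v=V\varrho,\qquad\varrho:=\frac{g}{d_0q}(a\hat y-bu).
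\end{equation}
Consider finitely supported inputs that vanish from time $t_0$ on. For
$t\ge t_0$, partial fractions express $\varrho_t$ as a combination of the
exponentials $(se^{\pm j\theta_i})^t$, plus a sequence supported on the first
$m':=m+n-\deg q$ steps. The response of $V$ to an exponential started at $t_0$
is its steady-state response plus a free response. The free responses,
including the one caused by the past of $\varrho$, span at most $r_0$
dimensions.

The steady-state responses to $(\chi e^{2\pi ji/M})^t$, $i\in F$, are all
multiplied by $\chi^M$ over a period. They are therefore determined by their
values on one period. These values form a matrix that is rational in $\chi$
and has generic rank $k_F$ on $|\chi|=1$. Its rank is thus at most $k_F$ at
$\chi=se^{j\theta}$ as well, and the same bound holds for the conjugate group.
Hence the outputs on $t\ge t_0$ form a space of dimension at most
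\[
r_0+m'+2\textstyle\sum_Fk_F\,\#\Theta_F .
\]

As usual in realization theory, take this space as the state space at time
$t_0$, with the shift as the state map, and pad with zeros to a constant
dimension. The resulting $M$-periodic realization of (\ref{design}) is stable,
because every state is an exponentially decaying sequence. The claim follows
from (\ref{count}) and Proposition~\ref{prop:rect}.
\end{IEEEproof}

The two propositions solve part (i) of the problem.

\begin{theorem}\label{thm:action}
Fix an action $V$ with $\|V\|=1$. There are $c_1,c_2>0$, depending only on $V$
and $\bar\lambda$, such that for every network satisfying
Assumption~\ref{as:net} and (\ref{margin}), and every $0<\epsilon\le1/3$,
\[
|r_\epsilon(V)-\mathcal D(V)|
\le c_1\epsilon^{c_2}n+c_1\sqrt{n\log(n/\epsilon)} .
\]
In particular, $r_\epsilon(V)=\mathcal D(V)+o(n)$ if $n\to\infty$ and
$\epsilon\to0$ with $\log(1/\epsilon)=o(n)$.
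\end{theorem}

\begin{IEEEproof}
Proposition~\ref{prop:up} gives the upper bound. For the lower bound, consider
a set $F$ of columns of $\mathbf V(\theta)$ with $k_F\ge1$. Its $k_F$th
singular value is at least the modulus of any minor of order $k_F$. One such
minor is a nonzero analytic function of $\theta$, so it has modulus at most
$2\epsilon$ only on a set of measure $O(\epsilon^{c_2})$. Here the constants
depend on $V$. There are finitely many $F$. If $\|V'-V\|\le\epsilon$, then
(\ref{weyl}) gives, for every $\alpha$,
\[
\rk_\epsilon(V'\Pi_{\Omega_\alpha})\ge\rk_{2\epsilon}(V\Pi_{\Omega_\alpha})
\ge\rk(V\Pi_{\Omega_\alpha})-O(\epsilon^{c_2}).
\]
Integrate over $0<\alpha<\max\mu$, and apply (\ref{low}) to $V'$ with
$\delta=\epsilon/\|V'\|$.
\end{IEEEproof}

For example, let $V$ pass every $\tau$th sample of $\hat w$ and discard the
rest. All entries of its alias matrix equal $1/\tau$, so
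\[
\mathcal D(V)=\frac1{2\pi}\int_0^{2\pi/\tau}
\max_{0\le i<\tau}\mu\Bigl(\theta+\frac{2\pi i}{\tau}\Bigr)d\theta .
\]
Replacing the maximum by the mean would give $n/\tau$, the value in
(\ref{crude}).

\subsection{Trade-Off Between Dimension and Performance}

We turn to part (ii). Call $\gamma$ \emph{attainable} if $\Gamma(V)\le\gamma$
for some action, and in that case put
\[
\rho(\gamma):=\inf\{\rk V:\ V\text{ is an action},\ \Gamma(V)\le\gamma\}.
\]
This quantity involves no restriction on memory. By (\ref{weyl}),
$\Gamma(V)\le\gamma$ implies $\rk V\ge\rk_\gamma Z_0$. Together with
(\ref{crude}), this gives
\[
r(\gamma)\ge n\rho(\gamma)
\ge n\,\bigl|\{\theta:\|Z_0(e^{-j\theta})\|>\gamma\}\bigr|
\]
for every $n$. For sharper estimates we use the following uniform bounds.

\begin{assumption}\label{as:unif}
For a constant $L\ge1$, the impulse response $(X_t)$ of each of $Z_0$, $Z_1$,
and $U$ satisfies $\sum_t(1+t)\|X_t\|\le L$. Moreover,
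$Z_1^*Z_1\succeq L^{-2}I$ on the unit circle, and $|\mathcal J|\le L$.
\end{assumption}

Theorem~\ref{thm:action} does not apply directly, because a competing action
may vary with $n$ and have an arbitrarily long period. Two lemmas deal with
this. The first builds a periodic action from a finite-horizon one. A
subscript $[M]$ denotes the section of length $M$ of a time-invariant
operator.

\begin{lemma}\label{lem:glue}
Under Assumption~\ref{as:unif}, let $M\ge4$ and $h:=\lfloor\sqrt M\rfloor$. Let
$W$ be a real causal matrix on $M$ steps with $\|W\|\le2L^2$ and
\begin{equation}\label{finite}
\|Z_{0,[M]}+Z_{1,[M]}WU_{[M]}\|\le\gamma .
\end{equation}
Then there is an action $V_0$ of period $M-h$, dimension at most $M$, and norm
at most $2L^2$, such that
\[
\rk V_0\le\frac{\rank W}{M-h},\qquad\Gamma(V_0)\le\gamma+O(L^4/h).
\]
\end{lemma}

\begin{IEEEproof}
Let $\psi(t)$ equal $\sin(\pi t/2h)$ on $[0,h)$, one on $[h,M-h)$,
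$\cos(\pi(t-M+h)/2h)$ on $[M-h,M)$, and zero elsewhere. Its translates
$\psi_l$ by multiples of $M-h$ satisfy $\sum_l\psi_l^2=1$ and
\[
\textstyle\sum_l|\psi_l(t)-\psi_l(t')|^2\le(\pi|t-t'|/2h)^2 .
\]
Thus $\Psi p:=(\psi_lp)_l$ is an isometry into a direct sum of windows of length
$M$. For $X\in\{Z_0,Z_1,U\}$, summing the last inequality over the lags of $X$
shows that
\[
\Psi X-(\oplus X_{[M]})\Psi,\qquad X\Psi^*-\Psi^*(\oplus X_{[M]})
\]
have norms at most $\pi L/2h$.

Put $V_0:=\Psi^*(\oplus W)\Psi$. It is causal, uses only the last $M$ inputs,
and factors through $\rank W$ numbers per period. Finally, $Z_0+Z_1V_0U$ is
within $O(L^4/h)$ of
$\Psi^*\{\oplus(Z_{0,[M]}+Z_{1,[M]}WU_{[M]})\}\Psi$.
\end{IEEEproof}

The second lemma says that a causal operator that is active in every window
cannot be blind to any arc of frequencies. The estimate does not depend on the
period.

\begin{lemma}\label{lem:arc}
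Given $1\le k\le M$ and $\delta,\eta\in(0,1)$, there is $\delta'>0$ with the
following property. If $V$ is an action with $\|V\|\le1$ whose sections on the
windows $[lM,(l+1)M)$ all have $\sigma_k\ge\delta$, then
\[
\rk_{\delta'}(V\Pi_\Omega)\ge\min\{k/M,|\Omega|\}-4\eta
\]
for every arc $\Omega$.
\end{lemma}

\begin{IEEEproof}
After shrinking $\Omega$, it suffices to prove the lower bound
$|\Omega|-3\eta$ when $3\eta<|\Omega|\le k/M-\eta$.

We use the theorem of Duffin and Schaeffer \cite[Theorem~I]{ds}: if a
separated real sequence $(t_i)$ has $\sup_i|t_i-i/D|<\infty$, then the
functions $e^{jt_i\theta}$ form a frame on any interval of length less than
$2\pi D$. With $D=k/M$, it gives
\begin{equation}\label{samp}
\|p|_S\|\ge c_0\|p\|,\qquad p\in{\rm im}\,\Pi_\Omega,
\end{equation}
for every $S\subseteq\mathbb Z$ with $k$ points in each window. One constant
$c_0\in(0,1]$, depending only on $M$, $k$, and $\eta$, serves all such $S$.
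Otherwise, long pieces of ever worse sets could be concatenated into a single
set with no positive constant.

\emph{Discounting the past.}
Let $N\ge4/\eta$ be a period of $V$ divisible by $M$. All choices below are made
$N$-periodically. In each window, take $k$ orthonormal combinations of the
outputs of $V$. This gives a contraction $W$, and we can arrange that its
$k\times M$ diagonal blocks $R_l$ have $\sigma_k\ge\delta$. It suffices to prove
the bound for $W$.

Form $W_\chi$ by multiplying the entries belonging to window $l$ and input
time $t$ by $\chi^{(l+1)M-1-t}$. By causality and stability, $W_\chi$ is
analytic on $|\chi|\le1$. For $\chi=e^{j\phi}$, it is $W$ multiplied on the
left by a diagonal unitary and on the right by a modulation. Hence
$\|W_\chi\|\le1$ on the disc, and its Taylor coefficients are contractions. For
$0<s\le1/2$, the diagonal blocks $R_l(s)$ of $W_s$ consequently satisfy
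\begin{equation}\label{disc}
\|W_s-\oplus R_l(s)\|\le2s^M,\quad\sigma_k(R_l(s))\ge\delta s^{M-1}.
\end{equation}

\emph{Choice of the discount.}
Put $\kappa:=c_0/(2M+8/\delta)$ and $i_0:=\lceil2M^2/\eta\rceil$. The minor of
$R_l(s)$ on a set $S$ of $k$ columns has modulus $m_Ss^{\iota(S)}$, with an
integer $0\le\iota(S)<M^2$. Let $S_i$ maximize this modulus at $s=\kappa^i$.
Then $\iota(S_i)$ is nonincreasing in $i$. Call the window \emph{clean} at $i$
if $\iota(S_{i-1})=\iota(S_i)=\iota(S_{i+1})$. Each window fails to be clean for
at most $2M^2$ indices. We may therefore fix $1\le i\le i_0$ at which at most a
fraction $\eta$ of the windows are not clean. Put $s:=\kappa^i$.

In a clean window, $S_i$ is also a maximizer at $\kappa s$ and at $s/\kappa$.
Exchanging one column of $S_i$ changes the exponent, so it reduces the minor at
$s$ to at most $\kappa$ times its value. Let $Y_l$ be the inverse of the
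submatrix of $R_l(s)$ with columns $S_i$. By Cramer's rule, $Y_lR_l(s)$ is
within $M\kappa$ of the restriction to $S_i$. By (\ref{disc}),
$\|Y_l\|\le2s^{1-M}/\delta$. Put $Y_l:=0$ in the other windows. Then
$(\oplus Y_l)W_s$ is within $M\kappa+4s/\delta\le c_0/2$ of the restriction to
the selected points of the clean windows.

This estimate and (\ref{samp}) hold for the alias matrices at almost every
$\theta$. The arc $\Omega$ contains at least $N|\Omega|-1$ aliases of $\theta$,
and the windows that are not clean contain at most $\eta N$ selected points per
period. On the kernel of the restriction to these points, we obtain
\[
\sigma_m\bigl(\mathbf W_s(\theta)\mathbf\Pi_\Omega(\theta)\bigr)\ge
c:=c_0\delta\kappa^{i_0M}/4,
\]
where $m:=\lfloor N(|\Omega|-\eta)\rfloor-1$.

\emph{Removing the discount.}
The function
\[
\Phi(\chi,\theta):=\textstyle\sum_{\nu=1}^m
\log\sigma_\nu\bigl(\mathbf W_\chi(\theta)\mathbf\Pi_\Omega(\theta)\bigr)
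\]
is the logarithm of the norm of an exterior power of an analytic matrix. It is
therefore subharmonic in $\chi$. It is nonpositive, and
$\Phi(s,\theta)\ge N\log c$. The Poisson kernel at $s$ is at least $1/3$, so
\[
\frac1{2\pi}\int_{-\pi\eta}^{\pi\eta}\Phi(e^{j\phi},\theta)\,d\phi\ge3N\log c .
\]
Hence there is $\phi$ with $|\phi|\le\pi\eta$ and
\[
\frac1{2\pi}\int_0^{2\pi/N}\Phi(e^{j\phi},\theta)\,d\theta\ge\frac{3\log c}{\eta}.
\]
With $\delta':=c^{3/\eta^2}$, this implies
$\rk_{\delta'}(W_{e^{j\phi}}\Pi_\Omega)\ge m/N-\eta$. The left-hand side equals
$\rk_{\delta'}(W\Pi_{\Omega'})$, where $\Omega'$ is $\Omega$ rotated through an
angle $|\phi|$. Since $|\Omega'\setminus\Omega|\le\eta/2$ and
$m/N\ge|\Omega|-3\eta/2$, the claim follows from (\ref{weyl}).
\end{IEEEproof}

We can now state the trade-off.

\begin{theorem}\label{thm:gain}
For all $\bar\lambda$, $L$, and $\eta>0$ there is $n_0$ with the following
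property. Suppose that Assumptions~\ref{as:net} and~\ref{as:unif} and
(\ref{margin}) hold, that $n\ge n_0$, and that $\gamma-\eta$ is attainable. Then
\[
\underline{\mathcal N}(\rho(\gamma+\eta))-\eta n\ \le\ r(\gamma)\ \le\
\mathcal N(\rho(\gamma-\eta))+\eta n .
\]
If $\mu$ is unimodal, the same function $\mathcal N$ appears on both sides.
\end{theorem}

\begin{IEEEproof}
If $\gamma\ge\|Z_0\|$, the zero controller suffices and both bounds hold. Let
$\gamma<\|Z_0\|\le L$. Then $\Gamma(V)\le\gamma$ implies
$\|V\|=\|VU\|\le2L^2$. Both $\mathcal N$ and $\underline{\mathcal N}$ are
nondecreasing, with Lipschitz constant at most $\max\mu=O(n)$. Fix
$\eta'\in(0,1)$, depending only on $\eta$ and $\bar\lambda$, such that
$5\eta'\max\mu\le\eta n/2$. Then fix $M$ so large that $h/(M-h)\le\eta'$ and
that the error $O(L^4/h)$ in Lemma~\ref{lem:glue} is at most $\eta/2$.

\emph{Upper bound.}
Take $V$ with $\Gamma(V)\le\gamma-\eta$ and
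$\rk V\le\rho(\gamma-\eta)+\eta'$. By (\ref{blocks}), some section $W$ of length
$M$ has rank at most $M\rk V$. By causality, it satisfies (\ref{finite}) at the
level $\gamma-\eta$. Lemma~\ref{lem:glue} gives $V_0$ with
$\Gamma(V_0)\le\gamma-\eta/2$ and $\rk V_0\le\rho(\gamma-\eta)+2\eta'$.

Apply Proposition~\ref{prop:up} to $V_0$ with
$\epsilon=\min\{1/2,\eta/(4L^3)\}$. The resulting controller has gain at most
$\gamma$. By (\ref{defD}), its dimension is at most
$\mathcal N(\rho(\gamma-\eta))+\eta n/2+o(n)$, where the last term depends only
on $n$, $\bar\lambda$, $L$, and $\eta$.

\emph{Lower bound.}
We may assume that $\rho:=\rho(\gamma+\eta)>0$. Put
$k:=\lceil\rho(M-h)\rceil$, so that $k/M\ge\rho-\eta'$. Let $V$ be the action
of a retrofit controller of dimension $r(\gamma)$ with $\Gamma(V)\le\gamma$,
and let $W$ be any of its sections of length $M$.

Denote by $\mathcal W$ the compact set of real causal matrices of this size
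with norm at most $2L^2$. No $W'\in\mathcal W$ of rank less than $k$ is within
$\eta/(2L)$ of $W$. Indeed, such a $W'$ would satisfy (\ref{finite}) at the level
$\gamma+\eta/2$. Lemma~\ref{lem:glue} would then give an action with gain at
most $\gamma+\eta$ and rate at most $(k-1)/(M-h)<\rho$.

By compactness, $\sigma_k(W)$ is bounded below by a positive constant. This
constant depends only on $M$, $L$, and $\eta$, since $k$ and $|\mathcal J|$
take finitely many values. Lemma~\ref{lem:arc} for $V/(2L^2)$, applied to the
longest arc in $\Omega_\alpha$, now gives a uniform $\delta'\in(0,1/2]$ with
\[
\rk_{\delta'\|V\|}(V\Pi_{\Omega_\alpha})\ge\min\{\rho,\omega_\alpha\}-5\eta' .
\]
Integrating over $0<\alpha<\max\mu$ and using (\ref{low}), we obtain
$r(\gamma)\ge\underline{\mathcal N}(\rho)-\eta n/2-o(n)$, again uniformly.
\end{IEEEproof}

For unimodal $\mu$, Theorem~\ref{thm:gain} separates the two sides of the
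design. The specification and the installed $K$ determine a rate of control
moves. The modal density, which depends on neither, converts this rate into a
dimension. For general $\mu$, the two conversions still agree at small rates.
Since $|\mu'|=O(n)$, both $\mathcal N(\rho)$ and
$\underline{\mathcal N}(\rho)$ equal $\rho\max\mu-O(n\rho^2)$.

\subsection{Remarks on Implementation}

The controller in the upper bound of Theorem~\ref{thm:gain} has a period that
does not grow with $n$. The saving in states is therefore not bought with a
schedule of gains whose length grows with the network. The proof also shows
that, up to the tolerances of the theorem, $\rho(\gamma)$ is obtained by
minimizing $\rank W/M$ under the constraints of Lemma~\ref{lem:glue}. The
number of unknowns in this problem is independent of $n$.

The design (\ref{design}) uses the exact polynomials $a$ and $b$. By
Proposition~\ref{prop:rect}, this cannot be avoided when stability is demanded
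for all stabilizing $K$, including those of very high gain. The lower bounds do
not apply if $K$ is confined to a bounded class, or if further signals are
measured as in \cite{local}.

\section{Example: Leaky Consensus Networks}\label{sec:ex}

Fix $0<\lambda<1$. Let $A$ be symmetric, with $0\preceq A\preceq\lambda I$ and
$A\mathbf1=\lambda\mathbf1$. Take $B=C=I$, and place the fault, the sensor, and
the retrofit port at the first node, so that
$E=\hat C^{\sf T}=e_{\mathcal J}=e_1$. Suppose that $(e_1^{\sf T},A)$ is
observable. By analogy with the frequency control example of \cite{ikm}, we
evaluate the aggregate deviation $z=\mathbf1^{\sf T}x$ and install the
broadcast controller $v=-(\kappa/n)\mathbf1\mathbf1^{\sf T}y$, where
$0\le\kappa<\lambda$.

Put $\beta:=\lambda-\kappa$, and let $\gamma_\tau$ be the norm of the
$\tau\times\tau$ lower triangular Toeplitz matrix with first column
$(1,\beta,\ldots,\beta^{\tau-1})^{\sf T}$. These numbers increase from
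$\gamma_1=1$ toward $1/(1-\beta)$, the gain without retrofit control. Let $A'$
be $A$ with its first row and column deleted.

\begin{corollary}\label{cor:cons}
Fix $\lambda$, $\kappa$, $\tau\ge1$, and
$\gamma\in(\gamma_\tau,\gamma_{\tau+1})$. Uniformly over the networks above,
\[
r(\gamma)=\frac n\tau+\frac2\pi\sum_{i=1}^{n-1}
\arg\bigl(1-\lambda_ie^{-j\pi/\tau}\bigr)+o(n),
\]
where $\lambda_1,\ldots,\lambda_{n-1}$ are the eigenvalues of $A'$.
\end{corollary}

\begin{IEEEproof}
We have $f=\zeta\det(I-\zeta A')$, so we may take $U=\zeta$. The modes are zero
and the eigenvalues of $A'$, and they lie in $[0,\lambda]$. Hence $\mu$ is even
and nonincreasing on $[0,\pi]$. It is unimodal, and integrating it over
$[-\pi/\tau,\pi/\tau]$ shows that $\mathcal N(1/\tau)$ is the stated main term.
Since $z_{t+1}=\beta z_t+\hat v_t+w_t$, we have
$Z_0=Z_1=\zeta/(1-\beta\zeta)$. All assumptions thus hold with constants
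depending only on $\lambda$, and
\[
\Gamma(V)=\|(1-\beta\zeta)^{-1}(1+V\zeta)\| .
\]
By Theorem~\ref{thm:gain}, it remains to prove that $\rho=1/\tau$ on
$(\gamma_\tau,\gamma_{\tau+1})$.

Let $\hat v_t=-\sum_{i=0}^{\tau-1}\beta^{i+1}\hat w_{t-i}$ when $\tau$ divides
$t$, and $\hat v_t=0$ otherwise. This action has rate $1/\tau$ and cancels
$\beta z_t$ once per period. The map from $w_t$ to $z_{t+1}$ is then block
diagonal, with norm $\gamma_\tau$.

Conversely, suppose that a section of $V$ of length $\tau$ vanishes. Then a
section of $V\zeta$ of length $\tau+1$ vanishes, and
$\Gamma(V)\ge\gamma_{\tau+1}$. So $\Gamma(V)<\gamma_{\tau+1}$ forces
$\rk V\ge1/\tau$ by (\ref{blocks}).
\end{IEEEproof}

In words, the controller needs one state for each mode below $\pi/\tau$, the
Nyquist frequency of its control moves.

For a concrete case, let $A=\lambda(I-\mathcal L/4)$, where $\mathcal L$ is the
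Laplacian of a path with node 1 at one end. The eigenvalues of $A$ are
$\lambda\cos^2(i\pi/2n)$, $0\le i<n$, and those of $A'$ interlace them. The
identity
\[
\frac2\pi\int_0^{\pi/2}\log(1-\chi\cos^2\phi)\,d\phi
=2\log\frac{1+\sqrt{1-\chi}}2
\]
for $|\chi|<1$ therefore gives
\begin{equation}\label{path}
\lim_{n\to\infty}\frac{r(\gamma)}n
=\frac1\tau+\frac4\pi\arg\Bigl(1+\sqrt{1-\lambda e^{-j\pi/\tau}}\Bigr)
\end{equation}
for $\gamma_\tau<\gamma<\gamma_{\tau+1}$. Table~\ref{tab} evaluates this formula
for $\lambda=0.96$ and $\kappa=0$, where the gain without retrofit control is
25. A time-invariant retrofit controller needs at least $n$ states to lower
this gain at all. For large $n$, a periodic one lowers it to 5.8 with about
$0.39n$ states, and no periodic controller does so with a smaller fraction.

\begin{table}[t]
\caption{Gain Thresholds and Least Dimensions for the Path}
\label{tab}
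\centering
\begin{tabular}{l|ccccc}
\hline
$\tau$ & 1 & 2 & 4 & 10 & 100\\
\hline
Threshold $\gamma_\tau$ & 1.00 & 1.59 & 2.74 & 5.79 & 21.2\\
Limit (\ref{path}) & 1.00 & 0.76 & 0.58 & 0.39 & 0.08\\
Bound $1/\tau$ from (\ref{crude}) & 1.00 & 0.50 & 0.25 & 0.10 & 0.01\\
\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:end}

We have studied the dimension of linear periodic retrofit controllers that
remain in service with one local sensor. A fixed positive rate of control moves
requires a dimension proportional to the network order. Under a uniform margin
on the modes, the modal density determines the asymptotic dimension for every
prescribed periodic action. Under the further bounds of
Assumption~\ref{as:unif}, it also determines the trade-off with the $l_2$-gain
when it is unimodal.

For densities with several peaks, which are to be expected in oscillatory power
networks, Theorem~\ref{thm:action} remains sharp, but we have not closed the gap
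in Theorem~\ref{thm:gain}. Several sensors, modes approaching the unit circle,
and nonlinear or aperiodic controllers are not covered by our results.

\end{document}
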